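# Four Adaptive Timestomping Nodes Make Gossip Worse Than No Gossip on Every Large Connected Undirected Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source sends updates to $n$ single-buffer nodes. Each node gossips to uniformly chosen neighbors at the same total rate as the source, and keeps the packet with the latest timestamp. Without gossip, the expected age is of order $n$. We study an adaptive adversary that infects a fixed number $f$ of nodes of its choice and reads timestamps before rewriting them. It cannot store packets, and every source update overwrites the buffer of an infected node. We show that it can use the honest nodes as its memory. Up to polylogarithmic factors, it forces a network-average age of at least $n^{(f-1)/2}$ on every connected undirected graph, and at least $n^f$ on every regular graph that has a component with more than $f$ nodes. The exponent $f$ is optimal for this class. On connected undirected graphs of bounded degree it forces $\Omega(n^{f+\delta})$, where $\delta>0$ depends on $f$ and the degree bound. With one infected node, the worst-case average age is $\Theta(n^{5/2})$ on the bidirectional ring and $\Theta(n^{2-1/(D+1)})$ on the wrap-around grid of fixed dimension $D\ge2$. In contrast, the unidirectional ring has worst-case average age $\Theta(\sqrt n)$ for every fixed $f$, which is order-optimal among all networks with the same rate budget.

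## I. Introduction

Gossip lets a source with a limited update rate keep a large network fresh. When $n$ nodes depend on the source alone, their expected age is of order $n$. When they also forward packets to one another, it falls to $O(\log n)$ in a fully connected network [1] and to $O(\sqrt n)$ in a ring [2]. For general graphs, the age is described by first passage percolation [3]; see [4] for a survey. These gains rely on timestamps, since a node decides which packet to keep by comparing them.

Kaswan and Ulukus [5], [6] introduced an adversary that rewrites the timestamps of packets entering and leaving an infected node, an attack called *timestomping*. Their adversary is oblivious: it chooses the timestamps by coin flips. It raises the age of the fully connected network to order $n$, while most of a unidirectional ring keeps age $O(\sqrt n)$. At worst, these attacks cancel the benefit of gossip.

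Reference [6] asks what happens on the bidirectional ring and on the topologies between its two extremes. The article [7] asks what an adversary can do if it inspects packets before acting. An informed timestomping adversary is studied in [8] for one cache and one user. Jamming and misinformation in gossip networks are studied in [9], [10]. Byzantine gossip protocols [11], [12] change the acceptance rule to exclude false updates, whereas we keep the rule of [6].

In this paper, we take up the questions of [6] and [7] together. An infected node has one buffer, which the source overwrites about once every $n$ time units, so it may seem that no attack can do much worse than age $n$. However, an infected node can hand a stale packet to another node, lose its own copy, and then take the packet back. We call this an *echo*. We show that no connected undirected topology can prevent echoes.

Let $V_f$ be the largest network-average age that a fixed number $f$ of infected nodes can cause. Our results are as follows.

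| Network | Worst-case age | Theorem |
|---|---|---|
| Any connected undirected graph | $V_f\gtrsim n^{(f-1)/2}$ | 1 |
| Any regular graph with a component of more than $f$ nodes | $V_f\gtrsim n^f$, with optimal exponent | 2 |
| Any connected undirected graph of bounded degree | $V_f=\Omega(n^{f+\delta})$ | 3 |
| Bidirectional ring | $V_1=\Theta(n^{5/2})$ | 4 |
| Wrap-around grid of fixed dimension $D\ge2$ | $V_1=\Theta(n^{2-1/(D+1)})$ | 4 |
| Unidirectional ring | $V_f=\Theta(\sqrt n)$, order-optimal | 5 |

Thus, on a large connected undirected graph, four infected nodes make gossip worse than no gossip by a polynomial factor. Two suffice if the graph is regular, and one suffices if its degree is bounded. We use the percolation description of age from [3], and the proof of Lemma 6 adapts the girth argument for greedy spanners [13].

Throughout, $n$ is large and $L=\ln n$. Positive constants $c,C$ may change from line to line. They depend only on $f$ and, where relevant, on the degree bound or the dimension. We write $x\gtrsim y$ for $x\ge y/L^C$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $n^{-\omega(1)}$. Our bounds of this kind are uniform, so they survive a union bound over polynomially many events.

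## II. System Model and Optimal Attack Characterization

We use the model of [6], with time scaled so that $\lambda=1$. The source sends a current packet to each node at rate $1/n$, and we call this a *delivery*. Node $u$ transmits its stored packet to node $v$ at rate $\lambda_{uv}$, where $\sum_v\lambda_{uv}\le1$. All these clocks are independent Poisson processes. On an undirected graph, $\lambda_{uv}=1/\deg(u)$ for each neighbor $v$ of $u$.

Each node stores one packet, initially of age zero, and accepts every delivery. The nodes of a set $A$ are *infected* and the others are *honest*. An honest node accepts a transmission if and only if its timestamp exceeds the stored one. At time $t$, the adversary may write any timestamp in $[0,t]$ on a transmission entering or leaving an infected node. As in [6], it thereby decides which transmissions infected nodes accept. Its decisions may depend on the whole history, but it cannot store, create, delay or redirect packets.

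Let $X_v(t)$ be the true age of the packet at $v$, and define

$$\bar X_v=\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E[X_v(t)]\,dt,\qquad V_f=\sup\ \frac1n\sum_{v\notin A}\bar X_v .$$

The supremum is over sets with $|A|\le f$ and over adversarial policies. Only honest nodes are counted.

A *path* from $(u,s)$ to $(v,t)$ is a sequence of transmissions, at increasing times in $(s,t]$, that leads from $u$ to $v$. It may be empty if $u=v$. If such a path exists, we say that $(u,s)$, or a delivery to $u$ at time $s$, *reaches* $(v,t)$. Paths depend only on the clocks, and not on which packets are accepted. A path is *honest* if all its nodes are honest.

Let $P_t(u,v)$ be the probability that $(u,0)$ reaches $(v,t)$, and let $b_t(v)=\sum_uP_t(u,v)$. Then

$$\mathbb P\big(\text{some delivery in }(0,t]\text{ reaches }(v,t)\big)\le t\,b_t(v)/n. \tag{1}$$

The expected number of $k$-hop paths that leave a given node within time $t$ is at most $t^k/k!$. Hence

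$$\sum_v b_t(v)\le ne^t. \tag{2}$$

We use two standard facts about Poisson processes [14].

- *Mecke formula.* The expected number of $k$-tuples of distinct points with a given property is the integral, against the $k$-fold intensity, of the probability that the tuple has the property once it is added to the process.
- *Harris inequality.* If $E$ is preserved by adding points and $F$ is preserved by deleting points, then $\mathbb P(E\cap F)\le\mathbb P(E)\mathbb P(F)$.

### A. The Replay Policy

Fix a cutoff time $s$. A packet, or the node holding it, is *old* if the packet was generated by time $s$, and *new* otherwise. After time $s$, the *replay policy* writes the current time on old packets and $0$ on new packets. Thus infected nodes accept exactly the old transmissions, and nobody accepts a new packet from them.

This policy needs no access to payloads. Almost surely, a packet at an honest node is old exactly when its timestamp is at most $s$ or is one that the adversary wrote.

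**Lemma 1.** *Under the replay policy, the set of old nodes depends only on the clocks after time $s$. It contains the set of old nodes under any other policy run on the same clocks.*

**Proof:** Under replay, an *injection* is a delivery to an honest node, or a transmission of an old packet from an infected node to an honest node, made after time $s$. An injection carries its own time as its timestamp. An honest node therefore holds the latest injection that reaches it by an honest path, and is old if there is none. An infected node becomes new at each delivery and old at each old transmission that it receives. This proves the first claim.

We prove the second by induction over clock events. Suppose that an honest node $v$ is old at time $t$ under the other policy. Trace its copy back through honest nodes, either to time $s'=s$ or to a transmission from an infected node at a time $s'>s$. Its timestamp is at most $s'$. Stored timestamps do not decrease along honest paths, so no delivery after $s'$ reaches $(v,t)$ by an honest path. If $s'>s$, the transmission at $s'$ is an old injection under replay, by induction. In both cases $v$ is old under replay.

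An old infected node has either had no delivery since $s$, or received an old packet since its last delivery. By induction, the same is true under replay. ∎

From now on the cutoff is $0$. Let $p_v(x)$ be the probability that $v$ is old at time $x$ under replay, and let $\zeta$ be the time at which the last old packet disappears. By Lemma 1, every policy satisfies $\mathbb P(X_v(s+x)\ge x)\le p_v(x)$, and replay with cutoff $s$ attains this bound. It also follows that $p_v$ is nonincreasing and that

$$\bar X_v\le\int_0^\infty p_v(x)\,dx,\qquad \mathbb P(\zeta>x+y)\le\mathbb P(\zeta>x)\,\mathbb P(\zeta>y). \tag{3}$$

Conversely, restarting replay with a new cutoff every $T$ time units gives

$$\bar X_v\ge\frac1T\int_0^Tx\,p_v(x)\,dx\ge\frac T2\,p_v(T)\quad\text{for all }v. \tag{4}$$

It therefore suffices to analyze replay.

**Lemma 2.** *Let $0\le s_0\le s$, let $u$ be old at time $s$, and let $(u,s)$ reach $(v,t)$. If $u$ is honest, assume that its timestamp is at least $s_0$. Suppose that $(v,t)$ is reached by no delivery to an honest node after $s_0$, and by no delivery to an infected node after $s$. Then $v$ is old at time $t$, and has timestamp at least $s_0$ if it is honest.*

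**Proof:** We follow the path, noting that a delivery which reaches a point of it also reaches $(v,t)$. An infected node on the path accepts the old packet and gets no delivery while the path waits there. An honest node on the path has timestamp at least $s_0$. If it were new, it would hold a delivery made to an honest node after $s_0$, which is excluded. ∎

### B. Lifetime and Influence

Our lower bounds multiply the time for which the infected nodes stay old by the number of nodes they influence. Define

$$w_t(u,v)=\mathbb P\big((u,0)\text{ reaches }(v,t),\text{ and no delivery in }(0,t]\text{ does}\big),$$

$$\theta(u,v)=\mathbb P\big(\text{for some }s\in[0,4n],\ (u,s)\text{ reaches }(v,4n),\text{ and no delivery after }s\text{ does}\big).$$

Then $\theta\ge w_t$ for $t\le4n$. The *influence* of $u$ is $I(u)=\sum_v\theta(u,v)\ge1$. None of these quantities depends on $A$.

Without an adversary, the stationary age of $v$ is the time $\tau$ back to the latest delivery that reaches $v$ [3]. We write $\mu_v=\mathbb E[\tau]\le n$.

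**Lemma 3.** *(a) If $|A|\le f$ and $p_a(T)\ge1/3$ for all $a\in A$, then $V_f\ge\frac{cT}n\max_{a\in A}(I(a)-f)$. On an undirected graph in which some infected node has an honest neighbor, $I(a)-f$ may be replaced by $I(a)$.*

*(b) In every network, $\sum_u\theta(u,v)\ge n/(32\mu_v)$ for all $v$.*

**Proof:** (a) The event defining $\theta(a,v)$ is preserved if we delete the deliveries to $a$. With probability $e^{-4}$, node $a$ has no delivery in $[T,T+4n]$. Lemma 2 thus gives $p_v(T+4n)\ge e^{-4}p_a(T)\theta(a,v)$. By (4),

$$V_f\ge\frac{cT}n\sum_{v\notin A}\theta(a,v),$$

and the sum is at least $I(a)-f$.

If an infected node $a'$ has an honest neighbor, then at least a fraction $1/f$ of its neighbors are honest. Each of them has $w_1(a',v)\ge1/(2e\deg(a'))$. The sum for $a'$ is therefore at least $1/(2ef)$, and the second claim follows by taking the larger bound.

(b) Extend the clocks to negative times. Let $B(y)$ be the set of $u$ such that $(u,4n-y)$ reaches $(v,4n)$. Given the transmissions, $\frac1n\int_0^\tau|B(y)|\,dy$ is exponential with mean $1$. Hence $\tau|B(\tau)|\ge n/4$ with probability at least $3/4$. Also, $\tau\le4\mu_v$ with probability at least $3/4$. On the intersection, $|B(\tau)|\ge n/(16\mu_v)$, and the event defining $\theta(u,v)$ holds for every $u\in B(\tau)$. ∎

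The next lemma bounds the lifetime when infected nodes can resupply one another.

**Lemma 4.** *Let $|A|=f$, $t>0$ and $n^{-2/3}\le\rho\le1$. Suppose that the arcs $(u,v)$ with $w_t(u,v)\ge\rho t$ make $A$ strongly connected. Then there is $T\gtrsim n(\rho n)^{f-1}$ with $p_a(T)\ge1/2$ for all $a\in A$.*

**Proof:** For $f=1$, take $T=n/2$. Otherwise, choose a closed walk through $A$ with at most $f^2$ of these arcs, and traverse it twice. A *round* has one phase for each step of this walk, and a phase consists of $\lceil L^2/(\rho t)\rceil$ slots of length $t$. A round has length $W=\Theta(L^2/\rho)$.

W.o.p., every phase up to time $n^{f+1}$ has a slot in which the event defining $w_t$ occurs for its arc. By Lemma 2, a round that starts with an old infected node and has no delivery to $A$ then ends with all of $A$ old.

Suppose that all of $A$ is old, and that the next $f$ rounds contain fewer than $f$ deliveries to $A$. Then some infected node stays old throughout, and some round has no delivery to $A$. So all of $A$ becomes old again.

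The probability of at least $f$ deliveries to $A$ in $f$ given rounds is at most $(f^2W/n)^f$. Take $T=W\lfloor c(n/W)^f\rfloor$ with $c$ small. With probability at least $3/4$, every round up to time $T$ starts with an old infected node. The last round has no delivery to $A$ with probability $1-o(1)$. ∎

## III. Arbitrary Undirected Network

**Theorem 1.** *For fixed $f$, every connected undirected graph on $n$ nodes has $V_f\gtrsim n^{(f-1)/2}$.*

By Lemma 3(a), it suffices to find $A$ and $T\gtrsim n^{(f+1)/2}$ with $p_a(T)\ge1/3$ on $A$. The difficulty in an arbitrary undirected network (AUN) is that the two directions of a link can have very different rates.

Call a node a *hub* if its degree exceeds $\sqrt n$. Call the components left after deleting the hubs *islands*. Let $\bar d$ be the average degree. We prove the theorem in three cases.

### A. AUN Case 1: Some island has at least $f$ nodes

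Let $A$ be a connected set of $f$ nodes in that island. Adjacent $u,v\in A$ satisfy $w_1(u,v)\ge1/(2e\sqrt n)$. Lemma 4 gives $T\gtrsim n^{(f+1)/2}$.

### B. AUN Case 2: All islands have fewer than $f$ nodes, and $\bar d\ge L^{20}$

We find hubs that resupply one another through many long routes. Let $\pi(u)=\deg(u)/(n\bar d)$ be the stationary distribution of the simple random walk.

Each island has fewer than $f^2/2$ internal edges and at least one edge to a hub. Hence the hubs have $\pi$-mass at least $1/(2f^2)$. Splitting their degrees into dyadic ranges gives a set $S$ of hubs, with degrees within a factor $2$ of each other, such that

$$\sigma:=\pi(S)\ge c/L,\qquad |S|\le\bar d\sqrt n .$$

Put $d_0=\bar d/L^4$, and let $k$ be the largest even integer with $e^k\le\bar d/L^{10}$. Then $2\le k\le L$. Call a node $z$ *bad* if $\deg(z)<d_0$ or $b_k(z)>n/L^3$. Nodes of the first kind have $\pi$-mass at most $L^{-4}$. By (2), there are at most $e^kL^3$ nodes of the second kind, so they have mass at most $e^kL^3/\bar d\le L^{-7}$.

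A *route* is a self-avoiding walk $u_0,\dots,u_k$ with no bad node. Its weight is $\prod_{i<k}1/\deg(u_i)$. Let $Q(u,v)$ be the total weight of routes from $u$ to $v$. Reversing a route, and bounding its last step, gives

$$\pi(u)Q(u,v)=\pi(v)Q(v,u),\qquad Q(u,v)\le1/d_0. \tag{5}$$

Consider a stationary random walk of $k$ steps. Given its midpoint, its two endpoints are independent and identically distributed. Both lie in $S$ with probability at least $\sigma^2$, by Jensen's inequality. The walk fails to be a route with probability at most $2(k+1)L^{-4}+k^2/d_0=o(\sigma^2)$. Hence some $a\in S$ has $\sum_{v\in S}Q(a,v)\ge\sigma/2$.

Terms smaller than $\sigma/(4|S|)$ contribute at most $\sigma/4$ to this sum. By (5), at least $\sigma d_0/4\ge f$ nodes $v\in S\setminus\{a\}$ therefore satisfy

$$\min\{Q(a,v),Q(v,a)\}\ge\frac{\sigma}{8|S|}. \tag{6}$$

We next show that, for all $u\ne v$,

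$$w_k(u,v)\ge\frac12\cdot\frac{k^k}{k!}\,Q(u,v). \tag{7}$$

The expected number of paths from $(u,0)$ to $(v,k)$ that follow a route is $(k^k/k!)Q(u,v)$. Add one such path $\gamma$ to the clocks. By the Mecke formula, it suffices to show that, with probability at least $1/2$, the path $\gamma$ is the only such path and no delivery in $(0,k]$ reaches $(v,k)$.

- A second such path contains a maximal run of transmissions that are not in $\gamma$. This run starts and ends at nodes of $\gamma$, and its last sender has degree at least $d_0$. The expected number of these runs is at most $(k+1)^2e^k/d_0=o(1)$.
- A delivery that reaches $(v,k)$ reaches some node of $\gamma$ by time $k$ without using the added transmissions. By (1), this has probability at most $(k+1)k/L^3=o(1)$.

This proves (7). Since $k^k/k!\gtrsim\bar d$, the nodes in (6) satisfy

$$w_k(a,v),\ w_k(v,a)\gtrsim\bar d/|S|\ge n^{-1/2}.$$

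Infect $a$ and $f-1$ of these nodes. Lemma 4 gives $T\gtrsim n^{(f+1)/2}$.

### C. AUN Case 3: All islands have fewer than $f$ nodes, and $\bar d<L^{20}$

Here a single hub can use the islands as storage. There are at most $\sqrt nL^{20}$ hubs, and hence at least $n/(2f)$ islands. At least $n/(4f)$ of the islands have degree sum at most $4f\bar d$. For each of these, choose one edge to a hub.

Put $\eta=1/(4fL^{20})$. The degrees of the hubs sum to at most $n\bar d$, so some hub $a$ meets at least $\eta\deg(a)$ chosen edges. Call their other endpoints *ports*. The ports lie in distinct islands, and each transmits to $a$ at rate at least $\eta$. The island of a port receives packets from outside, including deliveries, at rate at most $1/(\eta\sqrt n)+f/n$.

Let $A=\{a\}$, and divide time into blocks of length $\ell=L^2/\eta$. A port *covers* block $i$ if all of the following hold:

1. Node $a$ transmits to it in block $i$.
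2. Its island receives nothing else from outside in blocks $i,\dots,i+2f$.
3. It transmits to $a$ in each of the blocks $i+1,\dots,i+2f$.

This has probability at least $\ell/(2\deg(a))$, independently for different ports. Thus a block is uncovered with probability at most $e^{-L^2/2}$.

Suppose that $a$ is old throughout a covered block $i$. The covering port then holds the largest timestamp in its island and stays old. So $a$ receives an old packet in each of the next $2f$ blocks. If these blocks contain fewer than $f$ deliveries to $a$, two consecutive ones contain none. Node $a$ is old throughout the second of them, and the argument repeats.

At least $f$ deliveries occur in those blocks with probability $O((\ell/n)^f)$. Take $T=\ell\lfloor c(n/\ell)^f\rfloor$ with $c$ small. With probability $1-o(1)$, the first and last blocks contain no delivery to $a$. Hence $p_a(T)\ge1/2$, and $T\gtrsim n^f\ge n^{(f+1)/2}$. This completes the proof of Theorem 1. ∎

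## IV. Regular Network

**Theorem 2.** *For fixed $f$, every regular graph on $n$ nodes that has a component with more than $f$ nodes has $V_f\gtrsim n^f$, whatever its degree. A disjoint union of cliques of size $f+1$ has $V_f=O(n^f)$.*

For the cliques, consider a unit interval in which every node of a clique gets a delivery and none transmits. This removes all old packets from the clique and has probability at least $cn^{-f-1}$. By (3), the at most $f(f+1)$ nodes in attacked cliques have age $O(n^{f+1})$. All other nodes have age at most $n$, so $V_f=O(n^f)$.

We turn to the lower bound. In a regular network (RN), $\lambda_{uv}=\lambda_{vu}$, and time reversal gives

$$P_t(u,v)=P_t(v,u). \tag{8}$$

Thus a node that is exposed to fresh packets from many nodes can also reach many nodes. This will make the loss in lifetime cancel against the gain in influence. Put $\ell=L^4$ and $H=L^8$. We need two lemmas.

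**Lemma 5.** *If $t\le H$ and $\max_zb_t(z)\le n/H^3$, then $w_t(u,v)\ge\frac12P_t(u,v)-n^{-2}$ for all $u,v$.*

**Proof:** For $u=v$ this follows from (1). Otherwise, a path with more than $8H$ hops leaves $u$ within time $t$ with probability at most $(e/8)^{8H}\le n^{-2}$. Order the remaining paths from $(u,0)$ to $(v,t)$ by their number of hops, and then lexicographically by their times.

Add one such path $\gamma$ to the clocks. The event that $\gamma$ comes first is preserved by deleting other points. The event that some delivery in $(0,t]$ reaches a node of $\gamma$ by time $t$, without the added transmissions, is preserved by adding points. By (1), the latter has probability at most $(8H+1)t/H^3\le1/2$.

By the Harris inequality, given that $\gamma$ comes first, no delivery reaches $(v,t)$ with probability at least $1/2$. Integrating over $\gamma$ with the Mecke formula proves the lemma. ∎

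**Lemma 6.** *There is a connected set $\Gamma$ of $f+1$ nodes with $P_\ell(u,v)\ge1-e^{-L^2}$ for all $u,v\in\Gamma$.*

**Proof:** Let $d$ be the degree. If $d<\max\{32,2f\}$, any connected set of $f+1$ nodes works. Otherwise, give the edges independent exponential weights with mean $d$. The ball of radius $t$ around $u$ grows by the same Markov chain as the set reached from $(u,0)$. So $P_t(u,v)$ is the probability that the weighted distance from $u$ to $v$ is at most $t$.

Let $h=2\lceil\log_2n\rceil$. Call an edge *essential* if its weight is at most $32$ and its endpoints are not joined by a walk of at most $h$ lighter edges. The essential edges contain no cycle of length at most $h$, as the heaviest edge of such a cycle would not be essential. A graph with at least $2n$ edges has a subgraph of minimum degree at least $3$, and hence such a cycle. So fewer than $2n$ edges are essential.

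Let $q_e$ be the probability that the endpoints of $e$ are not joined by a walk of at most $h$ other edges, each of weight at most $32$. Then $e$ is essential with probability at least $(1-e^{-32/d})q_e\ge16q_e/d$. Hence the average of $q_e$ over the $nd/2$ edges is at most $1/4$.

Some node $a$ therefore has at least $d/2\ge f$ incident edges with $q_e\le1/2$. Their other endpoints $v$ satisfy $P_{32h}(a,v)=P_{32h}(v,a)\ge1/2$. Let $\Gamma$ consist of $a$ and $f$ of them. There are at least $cL^3$ independent attempts to reach $a$ in time $\ell/2$, and as many to go from $a$ to a given node of $\Gamma$ in the remaining time. ∎

### A. RN Case 1: $\max_zb_H(z)>n/H^3$

By continuity, there are $t\le H$ and a node $a$ with $b_t(a)=\max_zb_t(z)=n/H^3$. By (8), at least $n/(2H^3)$ nodes $v$ have $P_t(a,v)=P_t(v,a)\ge1/(2H^3)$. By Lemma 5, these nodes satisfy

$$w_t(a,v),\ w_t(v,a)\ge1/(5H^3).$$

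In particular, $I(a)\gtrsim n$. Infect $a$ and $f-1$ other such nodes. Lemma 4 with $\rho=1/(5H^4)$ gives $T\gtrsim n^f$, and Lemma 3(a) gives $V_f\gtrsim n^f$.

### B. RN Case 2: $\max_zb_H(z)\le n/H^3$

Take $\Gamma$ from Lemma 6, leave one node $j\in\Gamma$ honest, and infect the other $f$. Divide time into blocks of length $2\ell$. A *window* consists of $\lceil L^2\rceil+1$ consecutive blocks, so its length $W$ satisfies $W+\ell\le H$. Put $M=\max_{z\in\Gamma}b_W(z)$.

A block is *quiet* if no delivery in it reaches $\Gamma$ by its end. By (1), blocks are quiet with probability $1-o(1)$, independently. W.o.p., up to time $n^{f+2}$, every $\lceil L^2\rceil$ consecutive blocks include a quiet one, and all nodes of $\Gamma$ reach one another in each half of each block. We work on this event.

A block is *restoring* if, at its end, all of $\Gamma$ is old and the timestamp at $j$ lies in the block. By Lemma 2, a quiet block is restoring if some infected node is old at its midpoint.

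Consider the window that starts with a restoring block, and the next quiet block in it. That block is restoring in each of the following situations.

- Some infected node has no delivery in the window. This node stays old.
- No delivery to an honest node in the window reaches $\Gamma$ by the end of the window. Then $j$ stays old. By Lemma 2, with $s_0$ the start of the window, the infected nodes are old at the midpoint of the quiet block.

The two situations depend on disjoint sets of clocks. By (1), both fail with probability at most

$$\Big(\frac Wn\Big)^f\cdot\frac{(f+1)WM}n .$$

Take $T=2\ell\lfloor c(n/W)^{f+1}/M\rfloor$ with $c$ small. The first and last blocks are quiet with probability $1-o(1)$, and the first is then restoring. A union bound over windows gives $p_a(T)\ge1/2$ for all $a\in A$, with $T\gtrsim n^{f+1}/M$.

Finally, let $z\in\Gamma$ attain $M$, and let $a\in A$. Since $P_H(a,v)\ge P_\ell(a,z)P_W(z,v)$, (8) gives $\sum_vP_H(a,v)\ge M/2$. By Lemma 5, $I(a)\ge M/5$. Lemma 3(a) now yields

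$$V_f\gtrsim\frac1n\cdot\frac{n^{f+1}}M\cdot M=n^f .$$

This completes the proof of Theorem 2. ∎

## V. Bounded-Degree Network

**Theorem 3.** *For every $f\ge1$ and $d\ge2$ there is $\delta>0$ such that every connected undirected graph with $n$ nodes and maximum degree at most $d$ has $V_f=\Omega(n^{f+\delta})$.*

We first record two estimates for a bounded-degree network (BDN). They also hold on the unidirectional ring.

**(E1)** The probability that some node at distance at least $r$ from $v$ reaches $v$ within time $y$ is at most $(dy)^r/r!$. This follows by counting the last $r$ hops. The bound is at most $e^{-r}$ when $y\le r/(e^2d)$.

**(E2)** Let $m\ge1$, and suppose that at least $cn/m$ nodes are joined to $v$ by fixed walks of at most $Cm$ links. The probability that no delivery in a period of length $y$ reaches $v$ along these walks is at most $Ce^{-cy/m}$. Indeed, in each period of length $C'm$, with probability bounded below, a delivery lands on one of these nodes in the first half and follows its walk in the second. In particular, $\mu_v\le Cm$.

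Let $A$ be a connected set of $f$ nodes. Choose a nonempty set $J$ of honest neighbors of $A$, called *guards*, and put $g=f+|J|$. An interval between consecutive integers is *good* if it contains, in this order:

1. a transmission from each guard to $A$;
2. two traversals of a fixed closed walk through $A$, of bounded length;
3. a transmission from $A$ to each guard.

Intervals are good independently, with probability at least $c$. For an integer $s$, let $s+R_s$ be the end of the $g$th good interval after $s$. Then $R_s$ has an exponential tail.

Let $E_s$ be the event that one of the following happens in the period $(s-1,s+R_s]$:

- $A$ receives at least $g$ deliveries.
- $A$ receives at least $f$ deliveries, and every guard is reached along an honest path by a delivery made in the period.

Write $\varepsilon=\mathbb P(E_1)$. Then $cn^{-g}\le\varepsilon\le Cn^{-f}$, and $\mathbb P(E_s)\le\varepsilon$ for all $s\ge0$.

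**Lemma 7.** *For $T=1/(4\varepsilon)$, we have $p_a(T)\ge1/3$ for all $a\in A$.*

**Proof:** Call an integer $s$ *restored* if all of $A$ is old at time $s$ and each guard accepted an old packet from $A$ in $(s-1,s]$. Time $0$ also counts as restored.

Suppose that $s$ is restored and $E_s$ fails. Then one of the next $g$ good intervals has no delivery to $A$. Moreover, some infected node or some guard stays old throughout $[s,s+R_s]$. The end of that good interval is therefore restored.

With probability at least $1/2$, no $E_s$ with $s\le T$ occurs. With probability $1-o(1)$, all $R_s$ with $s\le T$ are at most $L^2$, and $A$ has no delivery in $[T-L^2,T]$. On these events all of $A$ is old at time $T$. ∎

Fix $a\in A$. Let $Z$ be the largest distance from $a$ of a node that reaches a guard within $(0,1+R_1]$. By (E1) and the tail of $R_1$, the variable $Z$ has an exponential tail. Let $K$ be the number of nodes within distance $Z$ of $a$.

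Suppose that there is one guard. Conditioning on the transmissions and then applying the Cauchy–Schwarz inequality to each node's contribution to $K$, we obtain

$$\varepsilon\le\frac C{n^{f+1}}\,\mathbb E\big[(R_1+1)^{f+1}K\big]\le\frac C{n^{f+1}}\sum_ue^{-\kappa\,\mathrm{dist}(a,u)} \tag{9}$$

for some $\kappa=\kappa(f,d)>0$.

Let $M(a)$ be the number of nodes within distance $L/\kappa$ of $a$. The remaining nodes contribute at most $1$ to the sum in (9). The $i$th closest node to $a$ is at distance at least $\log_di-1$. Hence the sum is at most $CM(a)^{1-2\delta}$, where $2\delta=\min\{\kappa/\ln d,\,1/2\}$.

Every node lies in a connected set of $f$ nodes that has an honest neighbor. Lemmas 3(a) and 7 therefore give

$$V_f\ge c\,n^f\,\frac{I(a)}{M(a)^{1-2\delta}}\quad\text{for every node }a. \tag{10}$$

It remains to choose $a$.

### A. BDN Case 1: Some ball of radius $L^2$ has at least $n^{1-\delta/2}$ nodes

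By (E2), every node $v$ of this ball has $\mu_v\le Cn^{\delta/2}$. Summing Lemma 3(b) over the ball gives $\sum_aI(a)\ge cn^{2-\delta}$. So some $a$ has $I(a)\ge cn^{1-\delta}$. Since $M(a)\le n$, (10) gives $V_f\ge cn^{f+\delta}$.

### B. BDN Case 2: Every ball of radius $L^2$ has fewer than $n^{1-\delta/2}$ nodes

Let $t=4dL/\kappa$. By Markov's inequality, $P_t(a,v)\ge3/4$ whenever $\mathrm{dist}(a,v)\le L/\kappa$. By (E1), $b_t(v)\le n^{1-\delta/2}+1$. Hence (1) gives $w_t(a,v)\ge1/2$ for these pairs, and $I(a)\ge M(a)/2$ for every $a$.

Since the graph is connected, (E2) gives $\mu_v\le C\sqrt n$ for all $v$. By Lemma 3(b), some $a$ has $I(a)\ge c\sqrt n$. For this node, (10) gives $V_f\ge cn^fI(a)^{2\delta}\ge cn^{f+\delta}$. This completes the proof of Theorem 3. ∎

## VI. Ring and Grid Networks

We now obtain matching upper bounds. For an honest node $v$, let $r$ be its distance from $A$, measured in the direction of the links. Let $q_v(y)$ be the probability that no delivery in a period of length $y$ reaches $v$ along an honest path by the end of the period.

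Suppose that $v$ is old at time $x$. One possibility is that no delivery in $(x/2,x]$ reaches it along an honest path. Otherwise $\zeta>x/2$, and some transmission from $A$ in $(x/2,x]$ reaches $(v,x)$ and is later than all such deliveries. This last condition is independent of $\{\zeta>x/2\}$. We split it according to whether the transmission occurs in the last $r/(e^2d)$ time units. By (E1),

$$p_v(x)\le q_v(x/2)+\mathbb P(\zeta>x/2)\big(e^{-r}+q_v(cr)\big). \tag{11}$$

Integrating and using (3), every policy satisfies

$$\bar X_v\le2\int_0^\infty q_v(y)\,dy+2\,\mathbb E[\zeta]\big(e^{-r}+q_v(cr)\big). \tag{12}$$

### A. Bidirectional Ring and Grids

**Theorem 4.** *The bidirectional ring has $V_1=\Theta(n^{5/2})$. For fixed $D\ge2$, the $D$-dimensional wrap-around grid with side $n^{1/D}$ has $V_1=\Theta(n^{2-1/(D+1)})$. In both cases, with $D=1$ for the ring and $m=n^{1/(D+1)}$, nodes at distance at least $Cm\log n$ from the infected node have age $O(m)$ under every policy.*

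**Proof:** Let $A=\{a\}$. Put $g=3$ for the ring and $g=2$ for $D\ge2$. We show that $V_1=\Theta(n^g/m)$.

*Lower bound.* For $D\ge2$, take one guard. The sum in (9) is bounded, so $\varepsilon=O(n^{-2})$.

For the ring, take both neighbors of $a$ as guards. If a single delivery reaches both along honest paths, these paths cover all honest nodes, and $Z\ge n/3$. Otherwise $E_1$ requires three distinct deliveries within distance $Z$ of $a$. Hence

$$\varepsilon\le n^{-3}\,\mathbb E\big[(R_1+1)^3K^3\big]+\mathbb P(Z\ge n/3)=O(n^{-3}).$$

By (E2), $\mu_v\le Cm$ for all $v$. Lemma 3(b) and symmetry give $I(a)\ge cn/m$. Lemmas 3(a) and 7 yield $V_1\ge cn^g/m$.

*Upper bound.* Consider a unit interval in which $a$ neither sends nor receives a transmission, $a$ gets a delivery, and every neighbor of $a$ is reached by a delivery made in the interval. Afterwards, the timestamps of the neighbors exceed those of all old packets, so $a$ is never old again.

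On the ring, three deliveries suffice for this event. For $D\ge2$ two suffice, because one packet can follow a fixed walk that visits all neighbors of $a$ and avoids $a$. So the event has probability at least $cn^{-g}$. After it occurs, the old packets are gone once every node has had a further delivery. Therefore $\mathbb E[\zeta]\le Cn^g+Cn\log n=O(n^g)$.

Every honest node is a corner of a box of side $\lfloor m\rfloor$ that avoids $a$. Since $m^D=n/m$, (E2) gives $q_v(y)\le Ce^{-cy/m}$. By (12),

$$\bar X_v\le Cm+Cn^ge^{-cr/m}.$$

This proves the last claim of the theorem. Summing over $v$ and using $\sum_ve^{-cr/m}\le Cm^D=Cn/m$ gives $V_1=O(n^g/m)$. ∎

### B. Unidirectional Ring

In the unidirectional ring, each node transmits to its successor at rate $1$.

**Theorem 5.** *For fixed $f\ge1$, the unidirectional ring has $V_f=O(\sqrt n)$. Every network with $\sum_v\lambda_{uv}\le1$ for all $u$ has $V_f=\Omega(\sqrt n)$.*

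**Proof:** Applying (E2) to the $\min\{r,\lfloor\sqrt n\rfloor\}$ consecutive honest nodes that end at $v$ gives

$$q_v(y)\le C\exp\big(-cy\min\{r,\sqrt n\}/n\big). \tag{13}$$

We claim that $\mathbb E[\zeta]=O(n)$. We may assume $|A|=f$, since an infected node can behave honestly. Some infected node $a_1$ is preceded by at least $n/f-1$ honest nodes. By (11) and (13), its predecessor is old at any given time $x\ge n$ with probability at most $Ce^{-c\sqrt n}$. Hence, with probability $1-o(1)$, node $a_1$ receives no old packet in $[n,(4f+1)n]$.

List the infected nodes in ring order from $a_1$, and assign them consecutive periods of length $4n$, starting at time $n$. With probability at least $c$, the following happens in every period:

1. The infected node gets a delivery in the first quarter.
2. If its successor is honest, the successor gets a delivery in the second quarter, which reaches the whole honest arc by the end of the period.

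These events clear the infected nodes and the arcs one after another, so $\zeta\le(4f+1)n$ with probability at least $c$. The claim follows from (3).

Now (12) and (13) give

$$\bar X_v\le\frac{Cn}{\min\{r,\sqrt n\}}+Cne^{-cr/\sqrt n}.$$

Each value of $r$ occurs at most $f$ times, so $V_f=O(\sqrt n)$.

For the lower bound, let $\bar\mu$ be the average of the $\mu_v$. An adversary that does nothing achieves $\bar\mu$. By Lemma 3(b) and convexity, some node $a$ has $I(a)\ge n/(32\bar\mu)$. If $A=\{a\}$, then $p_a(n)\ge e^{-1}>1/3$. Lemma 3(a) gives

$$V_f\ge\max\Big\{\bar\mu,\ c\Big(\frac n{32\bar\mu}-1\Big)\Big\}=\Omega(\sqrt n).\qquad∎$$

### C. Key Insights

Without an adversary, the two rings have the same age [2]. With one adaptive infected node, their worst-case average ages differ by a factor of order $n^2$. On the unidirectional ring, one delivery almost always deprives the infected node of its stale packet for good. On the bidirectional ring, this takes three nearly simultaneous deliveries: one to the infected node and one on each side of it.

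Theorem 4 also answers the question about the bidirectional ring in [6]. The damage remains local, since all but $O(\sqrt n\log n)$ nodes keep age $O(\sqrt n)$. It is nevertheless large enough to push the network average far above its value without gossip. All our lower bounds concern this average, and they do not assert that a typical node is stale.

## VII. Conclusion

We showed that an adaptive timestomping adversary can recover stale packets that the source has erased. On every connected undirected graph, the resulting average age grows at least as a power of $n$ whose exponent is linear in the number of infected nodes. We found the optimal exponent for regular graphs with a component of more than $f$ nodes, and the exact order for bidirectional rings and grids with one infected node. The unidirectional ring remains order-optimal against any fixed number of infected nodes.

Two questions remain open. The first is whether one infected node forces superlinear age on every connected undirected graph, as it does for bounded degree. The second is whether the exponent $(f-1)/2$ in Theorem 1 can be raised to $f$.
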